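# Sharp tolerance to asymmetric synaptic noise in deterministic dense associative memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dense associative memories can withstand a synaptic noise that diverges with the network size, but the usual signal-to-noise estimate of this tolerance examines a single update. We determine the tolerance of the dynamics itself. We consider $N$ neurons interacting in $p$-plets, $p\ge3$, updated in parallel with no fast noise and storing $K=o(N^{p-1})$ random patterns. Each pattern is stored with independent Gaussian errors of strength $\omega$ on every ordered $p$-plet, so the noise is not symmetric. We prove that $\Delta=\omega^2K/N^{p-1}$ has the sharp threshold $\Delta_c=\max_{y>0}\operatorname{erf}(y)^{2p-2}/(2y^2)$. Below it, a cue chosen independently of the noise in an explicit basin reaches a definite overlap with its pattern. It keeps this overlap for order $N^{p-1}$ steps, without revisiting any state. Above it, every orbit is uncorrelated with every pattern at all but a vanishing fraction of times, with no limit on the time horizon.

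## I. Introduction

An associative memory works if, prompted with a cue, it moves towards a stored pattern and remains there. When neurons interact in $p$-plets, the number of patterns that can be stored is of order $N^{p-1}$ [1–3]. Agliari and De Marzo [4] observed that part of this capacity can be traded for robustness. For errors made while storing $K\sim N^a$ patterns, they found that the noise strength may grow as $\omega\sim N^{(p-1-a)/2}$.

Their argument compares signal and noise in the first update. It gives an exponent but no threshold, and it does not tell whether the pattern survives the following updates. The difficulty is that synaptic noise is frozen, so after one step the state depends on the noise acting on it. If the errors are not symmetric, there is no energy function. If fast noise is also absent, as in [4], the network is a deterministic map that receives no new randomness.

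In this work we prove that the mean-field equations for the overlaps nevertheless govern this map in two senses:

*i.* along the orbit of a given cue, they hold at every one of the first $cN^{p-1}$ steps;

*ii.* along every orbit, they hold at most steps of every sufficiently long time window.

Together these statements give the exact tolerance, for $p\ge3$, $K=o(N^{p-1})$, parallel updates and independent Gaussian errors.

In Sec. II we define the model and review earlier work. In Sec. III we state the two dynamical results and deduce the tolerance. Sec. IV contains our conclusions. The longer proofs are in the Appendices.

## II. Dynamical noise tolerance

Fix $p\ge3$ and put $r=p-1$. For $y,y'\in\mathbb R^N$ we write $\langle y,y'\rangle=N^{-1}\sum_iy_iy_i'$ and $\|y\|^2=\langle y,y\rangle$. The patterns $\xi^1,\dots,\xi^K$ have i.i.d. Rademacher entries, and the Mattis magnetizations are $M_\mu(y)=\langle\xi^\mu,y\rangle$. The couplings are
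$$
J_{i\,i_1\dots i_r}=\sum_{\mu=1}^K\Big(\xi_i^\mu\xi_{i_1}^\mu\cdots\xi_{i_r}^\mu\,\mathbf 1\{i,i_1,\dots,i_r\text{ distinct}\}+\omega\,\tilde\xi^\mu_{i\,i_1\dots i_r}\Big).
$$
The $\tilde\xi$'s are independent standard Gaussians, one for each $\mu$ and each ordered $p$-plet, including the $O(1/N)$ fraction with repeated indices. The state evolves by
$$
\sigma_{t+1}=\operatorname{sign}h(\sigma_t),\qquad h_i(y)=N^{-r}\sum_{i_1,\dots,i_r}J_{i\,i_1\dots i_r}\,y_{i_1}\cdots y_{i_r}.
$$
Throughout we assume
$$
1\le K=o(N^r),\qquad \Delta:=\omega^2K/N^r>0\ \text{ fixed}.
$$

The field splits as $h=s+g$, where $s$ is the Hebbian part and
$$
g(y)=W\phi(y),\qquad \phi(y)=(y/\sqrt N)^{\otimes r},\qquad \phi(y)\cdot\phi(y')=\langle y,y'\rangle^r .
$$
Here $W$ is an $N\times N^r$ matrix with i.i.d. $\mathcal N(0,\Delta)$ entries.

Let $\psi_v(h)=\operatorname{erf}(h/\sqrt{2v})$, which is the mean of $\operatorname{sign}(h+Z)$ for $Z\sim\mathcal N(0,v)$. If $W$ were redrawn at every step, the magnetizations would follow the map
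$$
\mathcal F_\mu(M)=\mathbb E\Big[\epsilon_\mu\,\psi_\Delta\Big(\sum_\nu\epsilon_\nu M_\nu^r\Big)\Big],
$$
with independent Rademacher signs $\epsilon_\nu$. We call step $t$ **$\varepsilon$-accurate** if
$$
\max_\mu\big|M_\mu(\sigma_{t+1})-\mathcal F_\mu(M(\sigma_t))\big|\le\varepsilon .
$$
For a single condensed pattern, $\mathcal F$ reduces to $f(m)=\psi_\Delta(m^r)$.

These equations are classical. The map $f$ and its pairwise version describe extremely diluted asymmetric networks [5, 6], and symmetric synaptic noise was studied by replica methods in [7]. The attractors of deterministic asymmetric networks have been investigated numerically and by annealed approximations [8, 9].

The rigorous derivations that we know of concern a fixed time horizon [10–13]. For approximate message passing, the horizon has been extended to $o(\log N/\log\log N)$ iterations [14], and in spiked matrix models to $N/\operatorname{polylog}N$ iterations [15]. Recent work on chaotic rate networks explicitly leaves the long-time step unproved [16]. We know of no earlier proof for deterministic networks of this kind at times much larger than $N$, or for all their orbits.

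## III. The $p$-neuron Hopfield model with noisy storing

From now on the patterns are fixed and *typical*, meaning that they satisfy Lemma 1 of Appendix A. This has probability $1-o(1)$. Probabilities below refer to the synaptic noise, $N$ is large, and constants may depend on $p$ and $\Delta$.

### A. Orbits started from a cue

Let $V_t=\operatorname{span}\{\phi(\sigma_u):u<t\}$, and let $d_t$ be the Euclidean distance from $\phi(\sigma_t)$ to $V_t$. Given the earlier fields, the entries of $g(\sigma_t)$ are independent Gaussians of variance $\Delta d_t^2$.

**Theorem 1.** *There is $\delta>0$, and for every $\varepsilon>0$ there is $c>0$, with the following property. If $\sigma_0$ is chosen independently of the noise, then with probability at least $1-e^{-cN}$ every step $t\le cN^{p-1}$ is $\varepsilon$-accurate and satisfies $d_t\ge\delta$.*

In particular, any two of these states satisfy $\|\sigma_t-\sigma_u\|\ge\delta/r$. The orbit therefore does not settle on a fixed point or a short cycle.

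The proof has three steps.

*i.* If $d_t\ge\delta$, a small part of the current field can be resampled without changing the past. The dynamics amplifies this change and produces many separated copies of the orbit.

*ii.* The barycenter of the copies follows a smooth recursion. We show that the noise is Gaussian at the end of every long trajectory of this recursion that stays away from norm one, even if the trajectory is chosen with knowledge of $W$.

*iii.* The $r$-th tensor power of the difference of two copies is spread over order $N^r$ directions. It is thus almost orthogonal to the past, which restores the bound $d_t\ge\delta$.

The last step is where the density of the network sets the time scale.

### B. Arbitrary orbits

**Theorem 2.** *For every $\varepsilon>0$ there are $T$ and $c>0$ such that, with probability at least $1-e^{-cN}$, the following holds for all $2^N$ initial states at once. Among any $T$ consecutive steps of the orbit, at most $\varepsilon T$ are not $\varepsilon$-accurate.*

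The window may start at any time, so the theorem covers all attractors, whatever their length.

### C. The tolerance

Writing $m=\operatorname{erf}(y)$ with $y>0$, we have $f(m)>m$ exactly when $\Delta<\operatorname{erf}(y)^{2r}/(2y^2)$. The right-hand side vanishes at $0$ and at $\infty$. It is strictly unimodal, because
$$
\frac{\operatorname{erf}(y)}{y\operatorname{erf}'(y)}=\int_0^1e^{y^2(1-u^2)}du
$$
is strictly increasing. Define
$$
\Delta_c=\max_{y>0}\frac{\operatorname{erf}(y)^{2p-2}}{2y^2}.
$$
Numerically, $\Delta_c\approx0.252,\ 0.198,\ 0.173$ for $p=3,4,5$. For $\Delta<\Delta_c$ the map $f$ has two positive fixed points $m_-<m_+$, and for $m>0$ one has $f(m)>m$ exactly between them.

**Theorem 3.** *Let $\varepsilon>0$.*

*(i) Let $\Delta<\Delta_c$ and $m_0\in[0,1]\setminus\{m_-\}$. Put $m_\infty=m_+$ if $m_0>m_-$, and $m_\infty=0$ otherwise. There are $\eta,T,c>0$ with the following property. Let $\sigma_0$ be independent of the noise, with $|M_\mu(\sigma_0)-m_0|\le\eta$ and $|M_\nu(\sigma_0)|\le\eta$ for $\nu\ne\mu$. Then, with probability at least $1-e^{-cN}$,*
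$$
|M_\mu(\sigma_t)-m_\infty|\le\varepsilon,\qquad\max_{\nu\ne\mu}|M_\nu(\sigma_t)|\le\varepsilon\qquad\text{for all }T\le t\le cN^{p-1}.
$$

*(ii) Let $\Delta>\Delta_c$. There are $T,c>0$ such that, with probability at least $1-e^{-cN}$, for every initial state and every $t_0\ge0$,*
$$
\frac1T\sum_{t=t_0}^{t_0+T-1}\max_\mu|M_\mu(\sigma_t)|\le\varepsilon .
$$

*Proof.* Let $Y=\sum_{\nu\ne\mu}\epsilon_\nu M_\nu^r$ and let $Z\sim\mathcal N(0,\Delta)$ be independent of it. A centered interval has the largest Gaussian measure among intervals of its length. Hence
$$
|\mathcal F_\mu(M)|=\mathbb P\big(|Y+Z|\le|M_\mu|^r\big)\le f(|M_\mu|).\tag{1}
$$
If $M=M(y)$ and $\gamma=\max_{\nu\ne\mu}|M_\nu|$, Lemma 1 gives $\mathbb EY^2\le2\gamma^{2r-2}+o(1)$. Therefore
$$
|\mathcal F_\mu(M)-f(M_\mu)|\le C\gamma^{r-1}+o(1).\tag{2}
$$

For (i), apply Theorem 1 with a small accuracy $\eta$. Since $f(2\eta)\le\eta$, inequality (1) keeps all the other magnetizations below $2\eta$. By (2), $M_\mu(\sigma_t)$ then follows $f$ up to an error $C\eta$ per step. The orbit of $m_0$ under $f$ converges to $m_\infty$, and $f$ maps every small closed interval centered at $m_\infty$ into its interior. The claim follows for $\eta$ small.

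For (ii), we have $f(m)<m$ on $(0,1]$. By (1) there is $J$ such that, for all small $\eta$, any $J$ consecutive $\eta$-accurate steps bring $\max_\mu|M_\mu|$ below $\varepsilon/2$. Apply Theorem 2 with $\eta\le\varepsilon/(4J)$, and replace its window length by a multiple larger than $4J/\varepsilon$. ∎

By a union bound, part (i) holds simultaneously for the $K$ cues $\sigma_0=\xi^\mu$. The critical noise strength is therefore
$$
\omega_c=\sqrt{\Delta_c\,N^{p-1}/K},
$$
which has the exponent predicted in [4].

## IV. Conclusions

We determined the tolerance of a dense Hebbian memory, with $p\ge3$ and $K=o(N^{p-1})$, to independent Gaussian storing errors under deterministic parallel updates. Below the threshold, a pattern is held for a number of steps proportional to the number of synapses of a neuron. Above it, no attractor has a non-vanishing time-averaged overlap with any pattern.

We expect retrieval to last exponentially long, but we have not proved this. Our argument stops when the visited states span a constant fraction of the tensor space. Symmetric noise, loads of order $N^{p-1}$ and the noisy learning model of [4] produce retarded self-interactions and are not covered.

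## Appendix A: Slow noise

The following estimate is in the spirit of [2].

**Lemma 1.** *There is $\gamma_N\to0$ such that, with probability $1-o(1)$:*

*(a) for any set of at most $\log\log N$ patterns, the joint empirical law of their entries is within $N^{-1/3}$ of the uniform law in total variation;*

*(b) for every $y\in\{\pm1\}^N$, the set $A(y)=\{\mu:|M_\mu(y)|>\gamma_N\}$ has at most $\frac12\log\log N$ elements, and $\hat s(y)=\sum_{\mu\in A(y)}M_\mu(y)^r\xi^\mu$ satisfies*
$$
\|s(y)-\hat s(y)\|+\sum_{\mu\notin A(y)}M_\mu(y)^{2r}\le C\gamma_N^{r-1}.
$$

*Proof.* Part (a) follows from Hoeffding's inequality and a union bound.

For (b), fix $\gamma\in(0,1)$, $y$ and $\mu$. Put $\tau_i=\xi_i^\mu y_i$, $m=M_\mu(y)$ and $\bar m=|m|+N^{-1/2}$. Pattern $\mu$ contributes $s_i^\mu=r!N^{-r}\xi_i^\mu e_r(\tau_{-i})$ to the field, where $e_r$ is the elementary symmetric polynomial and $\tau_{-i}$ omits the $i$-th entry. We have $e_r(\tau_{-i})=\sum_l(-\tau_i)^le_{r-l}(\tau)$, and Newton's identities give $|e_k(\tau)|\le C(N\bar m)^k$. Hence $s^\mu=\alpha\xi^\mu+\alpha'y$, where
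$$
|\alpha|\le C\bar m^r,\qquad|\alpha'|\le C\bar m^{r-1}/N,\qquad\alpha=m^r+O(1/N).
$$

For a vector $u$ with $\|u\|=1$, set
$$
X_\mu=N\langle u,s^\mu\rangle\mathbf 1_{|m|\le\gamma},\qquad X'_\mu=Nm^{2r}\mathbf 1_{|m|\le\gamma}.
$$
The variable $Y=\sqrt N(\bar m+|\langle u,\xi^\mu\rangle|)$ is sub-Gaussian uniformly in $N$. With $Q=\min(\gamma,Y/\sqrt N)$, we have $|X_\mu|\le CQ^{r-1}Y^2$ and $X_\mu'\le Q^{2r-2}Y^2$. Also $\mathbb EX_\mu$ is exponentially small, because $\mathbb Es^\mu=0$.

It follows that, for $\lambda=c\gamma^{1-r}$ with $c$ small, both $\mathbb Ee^{\lambda X_\mu}$ and $\mathbb Ee^{\lambda X'_\mu}$ are at most $1+C_\gamma N^{1-r}$. Since $KN^{1-r}=o(N)$, each of $\sum_\mu X_\mu$ and $\sum_\mu X'_\mu$ exceeds $C\gamma^{r-1}N$ with probability at most $e^{-3N}$. Take a union bound over $y$ and over a $1/2$-net of $5^N$ vectors $u$.

By (a) and Bessel's inequality, at most $2\gamma^{-2}$ patterns have $|M_\mu(y)|>\gamma$. Finally let $\gamma\to0$ slowly. ∎

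Consequently, uniformly in $y$ and $\mu$, we have $\sum_{\nu\in A(y)}M_\nu^2\le2$, $\|\hat s(y)\|\le2$, and
$$
\mathcal F_\mu(M(y))=\langle\xi^\mu,\psi_\Delta(\hat s(y))\rangle+o(1).\tag{A1}
$$
The set $\mathcal D$ of all patterns and all vectors $\hat s(y)$ has $e^{o(N)}$ elements.

## Appendix B: The large-size limit

### 1. Regular systems

A sequence of events is *negligible* if its probability is at most $e^{-cN}$ for some $c>0$ and all large $N$. We argue by contradiction, using the following **selection principle**. Suppose that events $E_N$ have probability $e^{-o(N)}$ along some sequence of sizes, and that countably many negligible sequences are given. Then we can choose outcomes in $E_N$ that eventually avoid each of them.

A *system* is a sequence, with $N\to\infty$, of matrices $W$ and of finite sets $\mathcal D$ of vectors of norm at most 2. A *test* consists of integers $j,k$, a finite set $\mathcal X\subset\mathbb Q^k$, and a bounded Lipschitz function $\chi$ on $\mathbb R^j\times\mathcal X\times\mathbb R^k$. We restrict $\chi$ to a countable family whose bounded pointwise limits include all bounded continuous functions.

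For $D\in\mathcal D^j$ and $y=(y^1,\dots,y^k)\in\mathcal X^N$, put
$$
\Xi(D,y)=\frac1N\sum_i\Big[\chi(D_i,y_i,g_i(y))-\log\sum_{x\in\mathcal X}\mathbb E\,e^{\chi(D_i,x,Z)}\Big].
$$
Here $g_i(y)=(g_i(y^l))_{l\le k}$ and $Z\sim\mathcal N(0,\Gamma(y))$, with $\Gamma(y)_{ll'}=\Delta\langle y^l,y^{l'}\rangle^r$.

For Gaussian $W$, the expectation $\mathbb Ee^{N\Xi(D,y)}$ is the mass of $y$ under a product probability measure that depends only on $D$ and $\Gamma(y)$. The matrix $\Gamma(y)$ takes at most $(N+1)^{|\mathcal X|}$ values. Therefore
$$
\mathbb E\sum_{D,y}e^{N\Xi(D,y)}\le|\mathcal D|^j(N+1)^{|\mathcal X|}.\tag{B1}
$$
Also, by the standard net bound on the norm of a Gaussian tensor, there is $L$ such that $g$ is $L$-Lipschitz on $\{\|y\|\le1\}$ outside a negligible event.

We call a system **$\zeta$-regular** if this Lipschitz bound holds and, for every test,
$$
\limsup\frac1N\log\sum_{D,y}e^{N\Xi(D,y)}\le\zeta .
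$$
Suppose that $\mathcal D$ is independent of $W$ and has size $e^{o(N)}$. By (B1), Markov's inequality and the selection principle, any events of probability $e^{-o(N)}$ contain a $0$-regular system.

### 2. An entropy inequality

Given a $\zeta$-regular system, let $(\Omega,P)$ be the ultraproduct of the uniform probability spaces $\{1,\dots,N\}$, with its Loeb measure [17]. We use the following standard facts.

- Every sequence of vectors of bounded norm defines a random variable.
- Joint laws are the ultralimits of the joint empirical laws.
- Every random variable with values in a compact set comes from a sequence of vectors with entries in that set.

Let $\mathcal B\subset L^2(P)$ be the set of $[-1,1]$-valued variables. It is convex and weakly compact, and $g$ induces an $L$-Lipschitz map $\mathcal B\to L^2(P)$. An element of $\mathcal B$ is *simple* if it takes finitely many values, all rational.

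Fix a countable collection $D$ of *data*, that is, variables coming from sequences in $\mathcal D$. An *input* is a $D$-measurable variable $s$ with $\|s\|\le2$. For an input $s$ and $y\in\mathcal B$ with $\|y\|<1$, define
$$
\Phi_s(y)=\psi_{\Delta(1-\|y\|^{2r})}\big(s+g(y)\big).
$$
This is the $p$-neuron, zero-temperature form of the Mézard–Sakellariou recursion [18]. On $\{\|y\|^2\le1-c\}$ it is Lipschitz and its image has norm bounded away from 1, uniformly in $s$. The second property holds because $\|s+g(y)\|\le2+L$.

For a family $y$ in $\mathcal B$ and a collection $X$ of variables, define the *anomaly*
$$
\mathcal A(y|X)=\mathrm{KL}\Big(\mathrm{Law}(D,X,g(y))\ \Big\|\ \mathrm{Law}(D,X)\otimes\mathcal N(0,\Gamma(y))\Big).
$$
We write $\mathcal A(y)$ when $X$ is empty. The anomaly increases with $y$ and with $X$, and it is the supremum of its finite-dimensional versions. It is lower semicontinuous under $L^2$ convergence of $y$.

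Given a finite rational grid in $[-1,1]$ containing $\pm1$, a *rounding* of $m$ takes one of the two grid values adjacent to $m$, with conditional mean $m$. Shannon entropy is denoted by $H$.

**Lemma 2.** *Every finite tuple $y$ of simple elements satisfies*
$$
\mathcal A(y)\le H(y\,|\,D,g(y))+\zeta .
$$
*Moreover, every simple $m$ has roundings $y_1,y_2,\dots$, conditionally i.i.d. given $m$, such that any such tuple containing $k$ of them satisfies*
$$
\mathcal A(y)\le H(y\,|\,D,g(y))-kH_0+\zeta,\qquad H_0=H(y_1|m).\tag{B2}
$$

*Proof.* The ultralimit of $\Xi(D,y)$ is at most $\zeta$. By Jensen's inequality and the Donsker–Varadhan formula, its supremum over tests is at least the relative entropy of $\mathrm{Law}(D,y,g(y))$ with respect to $\mathrm{Law}(D)\otimes\text{counting}\otimes\mathcal N(0,\Gamma(y))$. That relative entropy equals $\mathcal A(y)-H(y|D,g(y))$.

For the second claim, sample the roundings independently at each site, at finite $N$. Let $H_{0,N}$ be their entropy per site. Fix a test, $k$ of the roundings, their positions in the tuple, and $\alpha>0$. By regularity, at most $e^{N(kH_{0,N}-\alpha/2)}$ values of these $k$ vectors extend to a tuple with $\Xi>\zeta-kH_{0,N}+\alpha$.

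By the law of large numbers, with probability $1-o(1)$ the sampled value has mass at most $e^{-N(kH_{0,N}-\alpha/4)}$. So it avoids those values with probability $1-o(1)$. A diagonal choice of samples meets these countably many requirements and gives the stated joint law. The first argument then yields (B2). ∎

The first inequality is a first-moment bound, akin to the entropy inequalities for random regular graphs [19]. The refund $kH_0$ is the bits-back idea of [20].

Let $X$ be a finite tuple of simple elements. A tuple is *causal from $X$* if it begins with $X$ and each later entry is a simple function of $D$, $X$ and the fields $g$ of the preceding entries. For such a tuple,
$$
H(y|D,g(y))=H(X|D,g(y)),\qquad\mathcal A(y|X)=\mathcal A(y)+H(X|D)-H(X|D,g(y)).
$$
Thus, if $X$ contains $k\ge0$ of the roundings,
$$
\mathcal A(y|X)\le H(X)-kH_0+\zeta.\tag{B3}
$$
Let $\mathcal C(X)$ be the $L^2$ closure of the set of entries of causal tuples. It is convex and stable under the maps $\Phi_s$, where these are defined. By semicontinuity, (B3) holds for all families in $\mathcal C(X)$.

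### 3. Asymptotic independence

A countable family $\mathcal Y\subset\mathcal B$ is **tame** if $\mathcal A(\mathcal Y)<\infty$.

**Lemma 3.** *Let $y_n^l,z_n^l$, for $l\le k$, belong to a tame family. Assume that, as $n\to\infty$,*
$$
y_n^l-z_n^l\rightharpoonup0\ \text{ weakly},\qquad\langle y_n^l-z_n^l,z_n^{l'}\rangle\to0\quad\text{for all }l,l'.\tag{B4}
$$
*Assume also that $\Gamma(y_n)-\Gamma(z_n)\to\Sigma$, and let $Z\sim\mathcal N(0,\Sigma)$ be independent of everything else. Let the functions $F_n$ be uniformly bounded, and uniformly Lipschitz in their last two arguments. Then, for every $U\in L^1(P)$,*
$$
\mathbb E\,U\big[F_n(D,g(z_n),g(y_n)-g(z_n))-F_n(D,g(z_n),Z)\big]\to0 .
$$

*Proof.* The law of $(D,g(\mathcal Y))$ has a density with respect to the law $P_0$ under which the fields are Gaussian and independent of $D$. Replace $U$ by its conditional expectation given these variables and multiply it by the density. Approximate the product in $L^1(P_0)$ by a bounded Lipschitz function of finitely many data and fields.

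Under $P_0$, by (B4), the covariance of $g(y_n)-g(z_n)$ tends to $\Sigma$. Its covariances with $g(z_n)$ and with each fixed field tend to zero. The claim follows because all these vectors are jointly Gaussian. ∎

When $Z^l$ has positive variance, we may also use the function $\operatorname{sign}(s_n+g(y_n^l))$ for inputs $s_n$, by squeezing it between Lipschitz functions.

## Appendix C: Long trajectories have Gaussian fields

**Lemma 4.** *For every $c>0$ there is a sequence $\rho_k\to0$ with the following property. Let $y_n,z_n\in\mathcal B$ satisfy (B4) and have squared norms at most $1-c/2$. Apply to both the same $k$ maps $\Phi_s$, with inputs that may depend on $n$. If all the elements involved lie in a tame family, the distance between the two results has limit superior at most $\rho_k$.*

*Proof.* Pass to a subsequence along which all norms converge. Write $\|z_n\|^2\to q$ and $\|y_n\|^2\to q'$, so that $\|y_n-z_n\|^2\to q'-q$. Put
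$$
\vartheta=\frac{q'-q}{1-q}\le1-\frac c2,\qquad v=\Delta(1-q^r),\qquad v'=\Delta(1-q'^r).
$$
For $Z\sim\mathcal N(0,v-v')$ we have $\mathbb E\psi_{v'}(h+Z)=\psi_v(h)$. By Lemma 3, the images of $y_n,z_n$ under one map therefore satisfy (B4) again. Their squared distance is $\mathbb E\operatorname{Var}_Z\psi_{v'}(s_n+g(z_n)+Z)+o(1)$.

Let $a_j(h)$ be the coefficients of $x\mapsto\operatorname{sign}(h+\sqrt v\,x)$ in the orthonormal Hermite basis. Then
$$
\operatorname{Var}_Z\psi_{v'}(h+Z)=\sum_{j\ge1}a_j^2\Big(\frac{v-v'}v\Big)^j,\qquad\sum_{j\ge1}a_j^2=1-\psi_v(h)^2 .
$$
Convexity of $q\mapsto q^r$ gives $(v-v')/v\le\vartheta$. The ratio $a_1^2/(1-\psi_v^2)$ is a continuous function of $h/\sqrt v$ that is smaller than 1 and vanishes at infinity. So it is bounded by an absolute constant $\kappa<1$.

The new value of $\vartheta$ is thus at most $\kappa\vartheta+(1-\kappa)\vartheta^2$. The iterates of this map, started from $1-c/2$, tend to zero, and $q'-q\le\vartheta$. ∎

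**Proposition 5.** *In a $0$-regular system, let $(m_t)_{t\le0}$ satisfy $m_{t+1}=\Phi_{s_t}(m_t)$ and $\|m_t\|^2\le1-c$, for some $c>0$ and some inputs $s_t$. Then $g(m_0)$ has law $\mathcal N(0,\Delta\|m_0\|^{2r})$ and is independent of $D$.*

*Proof.* Fix a grid $G$ of mesh at most $\sqrt c/2$.

*Step 1: a rounded trajectory merges with the original one.* Fix $t<0$ and $\alpha>0$. Take a simple $\tilde m$ close to $m_t$, and its roundings $y_n$ from Lemma 2. For $X=(\tilde m,y_1,\dots,y_k)$, the right side of (B3) equals $H(\tilde m)$ for every $k$. So the trajectories started from $\tilde m$ and from all the $y_n$ form a tame family.

The differences $y_n-\tilde m$ are orthogonal to each other and to $\tilde m$, so Lemma 4 applies with $z_n=\tilde m$. Choose first $\tilde m$ close enough to $m_t$, and then $n$ large. We obtain $\|\tilde m-m_t\|\le\alpha$ and a rounding $y$ whose trajectory, started from $y(t)=y$ with the inputs $s_u$, satisfies
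$$
\|y(u)-m_u\|\le\rho_{u-t}+\alpha\qquad(t<u\le0).\tag{C1}
$$

*Step 2: tameness.* Perform Step 1 along a sequence with $t\to-\infty$ and $\alpha\to0$. Let $\mathcal C$ be the set of limits of sequences taken from the corresponding sets $\mathcal C(y)$. It is closed, convex and stable under the $\Phi_s$, and by (C1) it contains every $m_u$. By (B3) and semicontinuity, its families have anomaly at most $\log|G|$.

*Step 3: the starting point can be predicted from later fields.* Choose $t_n\to-\infty$ with $m_{t_n}\rightharpoonup\bar m$. By Mazur's lemma, $\bar m\in\mathcal C$. Let $\Phi^{n,k}$ be the composition of the $k$ maps leading from time $t_n$ to time $t_n+k$. Let $L_k\ge1$ bound its Lipschitz constant on $\{\|y\|^2\le1-c/2\}$, for all $n$. Lemma 4 gives
$$
\limsup_n\|m_{t_n+k}-\Phi^{n,k}(\bar m)\|\le\rho_k .
$$

Given a small $\eta>0$, make the following choices in order.

1. Choose $k\ge1$ with $\rho_k\le\eta$.
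2. Choose a finite convex combination $\sum_l\pi_lm_{t_l}$ within $\eta/L_k$ of $\bar m$.
3. Take $n$ large and apply Step 1 at $t=t_n+k$ with $\alpha$ small. We require the distance displayed above to be at most $2\eta$, and the errors (C1) to be at most $\eta/L_k$ at time $0$ and at the times $t_l$.

Then $\|y(0)-m_0\|\le\eta$ and
$$
\Big\|\Phi^{n,k}\Big(\sum_l\pi_l\,y(t_l)\Big)-\tilde m\Big\|\le5\eta .
$$
The first term inside this norm has the form $\Phi_s(y')$ with $y'\in\mathcal C(y)$. Hence there is a tuple, causal from $y$, with two properties. It contains an element $y''$ within $2\eta$ of $m_0$. Its fields and $D$ determine a variable $\hat m\in\mathcal B$ within $6\eta$ of $\tilde m$. By (B2),
$$
\mathcal A(y'')\le H(y|\hat m)-H(y|\tilde m).
$$

To bound the right side, mix the rounding kernel with the uniform law on $G$, giving the latter weight $\beta$. The logarithm of the mixed kernel is Lipschitz in the value being rounded. The cross-entropy bound then gives
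$$
H(y|\hat m)\le H(y|\tilde m)-\log(1-\beta)+C_{\beta,G}\,\eta .
$$
Let $\eta\to0$ and then $\beta\to0$. Semicontinuity gives $\mathcal A(m_0)=0$. ∎

**Corollary 6.** *For $c,\varepsilon>0$ there are $T_0$ and $\zeta>0$ such that the following holds in every $\zeta$-regular system. Suppose that $m_{-T_0},\dots,m_0\in\mathcal B$ have squared norms at most $1-c$ and satisfy $\|m_{t+1}-\Phi_{s_t}(m_t)\|\le\zeta$, where the $s_t$ are data. Then, for any two data $s,\xi$, the law of $(s,\xi,g(m_0))$ is within $\varepsilon$ of $\mathrm{Law}(s,\xi)\otimes\mathcal N(0,\Delta\|m_0\|^{2r})$ in the bounded-Lipschitz metric.*

*Proof.* Otherwise take counterexamples with $T_0=n$ and $\zeta=1/n$. From the $n$-th, choose one large size $N$ at which the hypotheses, the failure of the conclusion and the bounds for the first $n$ tests all hold up to $1/n$. These terms form a $0$-regular system that contradicts Proposition 5. ∎

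## Appendix D: Proof of Theorem 1

We use Gaussian conditioning [12, 13]: given the fields before time $t$, the restriction of $W$ to $V_t^\perp$ has its original law.

### 1. Growth of fluctuations

Let $B$ be a random variable, and let $Z\sim\mathcal N(0,\Delta x)$ be independent of it, with $0<x\le2$. Put $\kappa=\sqrt{x/2}$. A comparison of Gaussian tails gives
$$
\mathbb P(|B+Z|\le\kappa\,|\,B)\le C\big(1-\psi_{\Delta x}(B)^2\big)^{3/4}.
$$
By Jensen's inequality, for every $\alpha>0$ there is $c(\alpha)\in(0,1]$ such that
$$
\mathbb P(|B+Z|\le\kappa)\ge\alpha\kappa\quad\Longrightarrow\quad1-\mathbb E\psi_{\Delta x}(B)^2\ge c(\alpha)\,x^{2/3}.\tag{D1}
$$
Iterating $x\mapsto cx^{2/3}$ for $j$ steps from $x_0$ gives at least $c^3x_0^{(2/3)^j}$.

Choose $\alpha_*>0$ such that $\mathbb P(|s+Z|\le\kappa)\ge2\alpha_*\kappa$ whenever $\kappa\le1$, $\|s\|\le2$ and $Z\sim\mathcal N(0,\Delta)$ is independent of $s$. Put
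$$
c_*=c(\alpha_*),\qquad\delta=\tfrac12\big(c_*^3/4\big)^r .
$$
Call step $t$ *fresh* if $d_t\ge\delta$. Let $E_t$ be the event that all steps before $t$ are fresh, while step $t$ is not fresh or not $\varepsilon$-accurate. By a union bound, it suffices to find $c>0$ with $\mathbb P(E_t)\le e^{-cN}$ for all $t\le cN^r$.

### 2. Bounded times

Fix $t$, and suppose that $\mathbb P(E_t)=e^{-o(N)}$ along some sequence. Add $\sigma_0$ to $\mathcal D$ and select a $0$-regular system in $E_t$. The data are $\sigma_0$, the limits $s_j$ of $\hat s(\sigma_j)$, and a pattern witnessing the inaccuracy, if there is one.

If $(\sigma_0,\dots,\sigma_j)$ is causal, its anomaly is finite, so $s_j+g(\sigma_j)$ has no atom at zero. Then $\sigma_{j+1}=\operatorname{sign}(s_j+g(\sigma_j))$ holds in the limit space, and the longer tuple is causal too. We refer to this argument as the *causal induction*.

Here $X$ is empty. By (B3) the fields are exactly Gaussian and independent of the data. By (A1), the error in step $t$ vanishes in the limit.

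Given the data and the earlier fields, $g(\sigma_j)$ has variance $\Delta d_j^2$, and $\sigma_0,\dots,\sigma_j$ are determined. By (D1), the squared distance from $\sigma_{j+1}$ to $U=\operatorname{span}(\sigma_0,\dots,\sigma_j)$ is at least $c_*d_j^{4/3}$. Since $V_{j+1}\subset U^{\otimes r}$,
$$
d_{j+1}^2\ge1-\|P_U\sigma_{j+1}\|^{2r}\ge c_*d_j^{4/3}.
$$
As $d_0=1$, induction gives $d_t^2\ge c_*^3>\delta^2$ in the limit. This contradicts $E_t$.

### 3. Resampling

Let $T$ be a large constant and put $\theta=e^{-T^2}$. Suppose that $\mathbb P(E_t)=e^{-o(N)}$ along a sequence with $T\le t=o(N^r)$. We show that this is impossible once $T$ is large enough in terms of $\varepsilon$, which completes the proof.

Relabel the times $t-T,\dots,t$ as $0,\dots,T$. Let $V$ be the span of the features $\phi(\sigma_u)$ before the new time $0$. Let $e$ be the unit vector along $P_{V^\perp}\phi(\sigma_0)$. If that projection vanishes, let $e$ be any unit vector of $V^\perp$ determined by the past.

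Shrink $E_t$ to an event $E$ by fixing the following:

- the vectors $s_j=\hat s(\sigma_j)$, for $j\le T$;
- the numbers $\lambda_j=e\cdot\phi(\sigma_j)$, up to $1/N$;
- the type of failure, and the pattern $\xi$ witnessing an inaccuracy.

There are $e^{o(N)}$ choices, so we can keep $\mathbb P(E)=e^{-o(N)}$.

With independent standard Gaussian vectors $w^1,w^2,\dots$, define
$$
W^0=W-\big(1-\sqrt{1-\theta^2}\big)Wee^{\mathsf T},\qquad W^n=W^0+\sqrt\Delta\,\theta\,w^ne^{\mathsf T}.
$$
All these matrices give the same past, and hence the same $V$, $e$ and $\sigma_0$. Each $W^n$ with $n\ge1$ has the law of $W$; call its orbit $\sigma^n_j$. The matrix $W^0$ is independent of the $w^n$. Its density with respect to the law of $W$ is at most $(1-\theta^2)^{-N/2}\le e^{\theta^2N}$.

The $W^n$ are conditionally i.i.d. given $W^0$. By Jensen's inequality, if $k\to\infty$ slowly, then $W^1,\dots,W^k$ all lie in $E$ with probability $e^{-o(N)}$. We select such outcomes with four further properties, each of which only requires avoiding countably many negligible events.

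(a) The matrix $W^0$, with $\mathcal D$ enlarged by the $w^n$, forms a $\theta^2$-regular system. This follows from (B1) and the density bound. From now on $g=W^0\phi$.

(b) In the limit space, the $w^n$ are i.i.d. standard Gaussians.

(c) For all $n$, all $j<T$ and all rational $\kappa\in(0,1]$, at least $\alpha_1\kappa N$ entries of the field of orbit $n$ at time $j$ lie in $[-\kappa,\kappa]$. Here $\alpha_1>0$ does not depend on $T$.

Indeed, at a fresh step the entries are conditionally independent Gaussians with variance in $[\Delta\delta^2,\Delta]$. Outside a negligible event, the vector of their means has norm at most $3+L+2\sqrt\Delta$. So half of the means are bounded by a constant, and Chernoff's bound gives (c).

(d) Let $S(w)=y_T$ be defined by
$$
y_0=\sigma_0,\qquad y_{j+1}=\tanh\big(\beta_j(s_j+g(y_j)+\sqrt\Delta\,\theta\lambda_jw)\big),
$$
for any positive integers $\beta_j$. Then, for $n\ne n'$, the vector $\Psi=(S(w^n)-S(w^{n'}))/2$ satisfies $|P_V\phi(\Psi)|\to0$.

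To justify (d), condition on $W^0$ satisfying the Lipschitz bound. Then $\Psi$ is a centered function of Gaussian vectors, Lipschitz uniformly in $N$, with $\|\Psi\|\le1$. For an independent copy $\Psi'$, Gaussian concentration gives $\mathbb E\langle\Psi,\Psi'\rangle^{2r}\le CN^{-r}$. The left side is the squared Frobenius norm of $\mathbb E\,\phi(\Psi)\phi(\Psi)^{\mathsf T}$. By Cauchy–Schwarz,
$$
\mathbb E|P_V\phi(\Psi)|^2\le\big(C\dim V/N^r\big)^{1/2}=o(1).
$$
Finally, $|P_V\phi(\Psi)|$ is $CN^{-1/2}$-Lipschitz in the Euclidean norm of $(w^n,w^{n'})$. Its deviations of fixed size are therefore negligible.

### 4. The barycenter

Pass to the limit space. The causal induction, now with $X=\sigma_0$, shows that all the $\sigma_j^n$ lie in $\mathcal C(\sigma_0)$, whose countable families are tame. It also gives
$$
\sigma^n_{j+1}=\operatorname{sign}h_j^n,\qquad h_j^n=s_j+g(\sigma_j^n)+\sqrt\Delta\,\theta\lambda_jw^n,
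$$
where $h_j^n$ has no atom at zero. Letting $\beta_0,\beta_1,\dots\to\infty$ in this order, $S(w^n)$ tends to $\sigma_T^n$ in $L^2$. So (d) gives, along the ultrafilter,
$$
\big|P_V\phi\big((\sigma_T^n-\sigma_T^{n'})/2\big)\big|\to0.\tag{D2}
$$

Along a subsequence in $n$, let $\sigma_j^n\rightharpoonup m_j$ and $\langle\sigma_j^n-m_j,\sigma_l^n-m_l\rangle\to C_{jl}$. Put $q_j=\|m_j\|^2$ and $B_j=s_j+g(m_j)$. Note that $C_{jj}=1-q_j$ and $C_{j0}=0$.

Apply Lemma 3, and recall that an i.i.d. sequence is asymptotically independent of any fixed variable. Jointly with any fixed variable, $(h_j^n)_j$ converges in law to $(B_j+Z_j)_j$. Here $Z$ is an independent centered Gaussian vector with
$$
\operatorname{Cov}(Z_j,Z_l)=\Delta\big[(\langle m_j,m_l\rangle+C_{jl})^r-\langle m_j,m_l\rangle^r+\theta^2\lambda_j\lambda_l\big].\tag{D3}
$$
Write $\operatorname{Var}Z_j=\Delta x_j$, so that $x_j=1-q_j^r+\theta^2\lambda_j^2\ge1-q_j$. Since step 0 is fresh, $x_0\ge\theta^2\delta^2$. Inductively, $x_j>0$ and $m_{j+1}=\psi_{\Delta x_j}(B_j)$. By (c) and (D1), with $c_1=c(\alpha_1)$,
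$$
1-q_j\ge c_1^3(\theta^2\delta^2)^{(2/3)^j}\qquad(1\le j\le T).\tag{D4}
$$

For large $T$ this gives $1-q_j\ge c_1^3/2$ whenever $T/2\le j\le T$. On this range, $\|m_{j+1}-\Phi_{s_j}(m_j)\|\le C\theta^2$. Thus, for any fixed $J$, Corollary 6 applies at the times $T-J,\dots,T$, with an error that vanishes as $T\to\infty$.

*Accuracy.* At time $T$ we obtain
$$
\lim_n\langle\xi,\sigma_{T+1}^n\rangle=\langle\xi,\psi_{\Delta x_T}(B_T)\rangle=\langle\xi,\psi_\Delta(s_T)\rangle+o_T(1).
$$
By (A1), the failure in $E$ cannot be an inaccuracy. Hence every orbit $n$ has $d_T<\delta$.

*Freshness.* For $T-J\le j<T$, the law of $B_j+Z_j$ is close to that of $s_j$ plus an independent $\mathcal N(0,\Delta)$ variable. Also $x_j$ is bounded below independently of $T$. So (D1) applies with $\alpha_*$ at these times. Choosing $J$ and then $T$ large gives
$$
1-q_T\ge c_*^3/2.\tag{D5}
$$

For $1\le l<j\le T$ let $\gamma_{jl}=|C_{jl}|/\sqrt{C_{jj}C_{ll}}$, and put $\gamma_{j0}=0$. By (D3) and (D4),
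$$
|\operatorname{Corr}(Z_j,Z_l)|\le r\gamma_{jl}+\frac{\theta}{\sqrt{1-q_j}}\le r\gamma_{jl}+C\theta^{1/3}.
$$
Gebelein's inequality, a consequence of the Hermite expansion, says that functions of two jointly Gaussian variables are at most as correlated as the variables themselves. Apply it conditionally on $B$ and use Cauchy–Schwarz. This gives $\gamma_{j+1,l+1}\le|\operatorname{Corr}(Z_j,Z_l)|$, and therefore
$$
\max_{l<T}|C_{Tl}|\le Cr^T\theta^{1/3}.\tag{D6}
$$

At finite $N$, write the projection of $\phi(\sigma_T^n)$ on the span of its predecessors as $v+\sum_{l<T}a_l\phi(\sigma_l^n)$, with $v\in V$. The preceding steps are fresh, so back-substitution bounds both $|v|$ and $\sum_l|a_l|$ by $(1+1/\delta)^T$.

Pair the residual of this projection with $\phi(\Psi)$, where $\Psi=(\sigma_T^n-\sigma_T^{n'})/2$. This vector has norm at most 1, and by (D2) the term $v$ contributes nothing in the limit. As $n'\to\infty$ and then $n\to\infty$, we have $\langle\Psi,\sigma_l^n\rangle\to C_{Tl}/2$. Since $d_T<\delta$, (D5) and (D6) yield
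$$
\delta\ \ge\ \Big(\frac{1-q_T}2\Big)^r-(1+1/\delta)^T\max_{l<T}|C_{Tl}|\ \ge\ 2\delta-C\,r^T(1+1/\delta)^Te^{-T^2/3}.
$$
This is false for large $T$. ∎

## Appendix E: Proof of Theorem 2

Suppose that the theorem fails for some $\varepsilon$. The selection principle gives a $0$-regular system, with window lengths $T\to\infty$, in which some orbit has more than $\varepsilon T$ inaccurate steps among its first $T$.

Restart this orbit at a time $j\le T$ that minimizes the number of inaccurate steps before $j$, minus $\varepsilon j/2$. At least $\varepsilon T/2$ steps remain. In every initial segment of them, a fraction at least $\varepsilon/2$ is inaccurate. In the limit space we thus obtain an orbit $(\sigma_t)_{t\ge0}$ with infinitely many inaccurate steps.

As data take the countably many patterns that have nonzero limiting overlap with some $\sigma_t$, or that witness an inaccuracy. By Lemma 1 they are i.i.d. Rademacher variables, and the Hebbian fields are the inputs
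$$
s_t=\sum_\mu\langle\xi^\mu,\sigma_t\rangle^r\xi^\mu .
$$
The causal induction gives $\sigma_t\in\mathcal C(\sigma_0)$ and $\sigma_{t+1}=\operatorname{sign}(s_t+g(\sigma_t))$. By (A1), at each inaccurate step there is $\mu$ with
$$
|\langle\xi^\mu,\sigma_{t+1}-\psi_\Delta(s_t)\rangle|\ge\varepsilon.\tag{E1}
$$

*Case 1: $\inf_{t<t'}\|\sigma_t-\sigma_{t'}\|=0$.* Take a close pair $t<t'$ and an inaccurate step $t''\ge t'$. In the tuple $(\sigma_t,\dots,\sigma_{t''})$, every entry except the first is a function of the data and the fields. Lemma 2 gives
$$
\mathcal A(\sigma_{t''})\le H(\sigma_t|\sigma_{t'}),
$$
which can be made arbitrarily small. Pinsker's inequality then contradicts (E1).

*Case 2: the infimum is positive.* There is then $c>0$ such that every weak limit $m$ of states at distinct times has $\|m\|^2\le1-c$.

We first show that the inputs $s_t$ form a precompact set in $L^2$. It suffices to show that, for every small $\gamma$, only finitely many patterns ever have overlap larger than $\gamma$ in absolute value. Indeed, the other patterns contribute at most $\gamma^{r-1}$ to $s_t$ in norm.

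Otherwise there are distinct $\mu_n$ and times $t_n\to\infty$ with
$$
|\langle\xi^{\mu_n},\sigma_{t_n}\rangle|\le\gamma<|\langle\xi^{\mu_n},\sigma_{t_n+1}\rangle|,\qquad\sigma_{t_n}\rightharpoonup m .
$$
Let $s_n'$ be $s_{t_n}$ with the term $\mu_n$ removed, and put $v=\Delta(1-\|m\|^{2r})\ge c\Delta$. Lemma 3 gives
$$
\gamma\le|\langle\xi^{\mu_n},\psi_v(s_n'+g(m))\rangle|+C\gamma^r+o(1),
$$
with $C$ independent of $\gamma$. The law of $(D,g(m))$ has a density with respect to the product of $\mathrm{Law}(D)$ and a Gaussian law. Approximating this density by a function of $g(m)$ and finitely many patterns shows that the inner product tends to zero. Hence $\gamma\le C\gamma^r$, which is false for small $\gamma$ because $r\ge2$.

Now choose inaccurate steps $t_n\to\infty$ such that, for every $j\le0$, we have $\sigma_{t_n+j}\rightharpoonup m_j$ and $s_{t_n+j}\to s_j^*$ in $L^2$. Lemma 3 gives $m_{j+1}=\Phi_{s_j^*}(m_j)$. By Proposition 5, $g(m_0)$ has law $\mathcal N(0,\Delta\|m_0\|^{2r})$ and is independent of the data. Applying Lemma 3 once more, with the witnesses $\mu_n$ of these steps,
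$$
\langle\xi^{\mu_n},\sigma_{t_n+1}\rangle=\langle\xi^{\mu_n},\Phi_{s_0^*}(m_0)\rangle+o(1)=\langle\xi^{\mu_n},\psi_\Delta(s_{t_n})\rangle+o(1).
$$
This contradicts (E1). ∎
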